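# Carbon Footprint Optimization over Long and Uncertain Horizons: Hardness and a Bi-criteria Algorithm Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation schemes for e-truck carbon footprint optimization (CFO) accept a small battery violation and round the state of charge at every step. The rounding errors add up, so the running time grows polynomially with the number of steps. We make this growth polylogarithmic.

We consider stochastic networks with a fixed number of resources, such as a battery and a clock. Each resource is updated by non-decreasing 1-Lipschitz maps, and each action has a fixed cost and interval constraints on the resources. We compute a policy whose expected cost is at most that of the best feasible policy with at most $H$ expected steps. It violates each constraint by at most an $\epsilon$ fraction of the resource's range, and it aborts with probability at most $\eta$. The running time is polynomial in the network size, $1/\epsilon$, $\log H$ and $\log(1/\eta)$. The algorithm is a linear program that conserves flow only in low Fourier harmonics of the resource levels.

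In contrast, exact CFO is PSPACE-hard when routes may revisit nodes and cycles may gain energy. Our algorithm also solves bounded counter reachability, which is PSPACE-complete, in polynomial time in every fixed dimension once the bounds and the target are relaxed by an $\epsilon$ fraction.

## I. Introduction

An electric truck is only as clean as the electricity it buys, and the carbon intensity of that electricity changes from place to place and from hour to hour. Su, Lin, Chen and Zeng [1] therefore study the joint choice of path, speed and charging that minimizes the carbon footprint under a deadline. They prove that even feasibility is NP-hard. They then give a bi-criteria approximation scheme that uses a slightly larger battery.

Their scheme divides the extra capacity among the steps of the trip and spends one share on rounding at each step. A trip of $H$ steps thus needs about $H/\epsilon$ levels of every rounded quantity. This gives a factor $|V|^5$ in the running time, and it confines the analysis to short routes. Yet a truck that reacts to the grid at a fine time scale, or operates indefinitely, makes far more decisions than its network has nodes.

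In this paper, we ask whether a small violation must be divided among the steps at all. It need not. For a fixed number of resources, the slack can be spent once, on a random offset drawn before departure. The horizon then enters the running time only through its logarithm.

The rounding scheme for electric vehicles in [3] has the same dependence on the number of steps as [1]. The dual method of [2] scales well but has no a priori approximation ratio. Ashvinkumar [4] obtains near-linear time for restricted shortest paths, where resources are consumed but never replenished. The closest stochastic result is by McMahan and Zhu [5]. They attain the optimal value with a small violation of a fixed number of additive budgets. Their policies never abort, but their running time is polynomial in $H$. Without slack, even one bounded counter gives a PSPACE-complete reachability problem [6]. To our knowledge, no earlier algorithm for this class of non-convex problems is polynomial in $\log H$.

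Our method combines several known ideas. Testing flow conservation against a small function space is the basis of approximate linear programming [7] and of moment relaxations [8]. Smoothing a slightly perturbed control problem is Krylov's technique [9]. Spreading point masses onto a grid with B-splines comes from nonuniform fast Fourier transforms [10]. Braverman, Grigo and Rojas [11] showed that noise makes long-run dynamics efficiently computable; we add no noise to the dynamics. Our **contributions** are as follows.

▷ In Sec. II, we describe CFO and a general model of stochastic resource networks. We show that CFO is PSPACE-hard when routes may revisit nodes and cycles may gain energy.

▷ In Sec. III, we give our main result. For a fixed number of resources with non-decreasing 1-Lipschitz updates, we match the optimal expected cost with violation $\epsilon$ and abort probability $\eta$. The time is polynomial in the input size, $1/\epsilon$, $\log H$ and $\log(1/\eta)$.

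▷ In Sec. IV, we return to deterministic CFO with piecewise linear data, adjustable charging and slowly varying intensities. We obtain the $(1+\epsilon_F,1+\epsilon_\beta)$ guarantee of [1] with no deadline violation. For routes with $O(|V|)$ segments on bounded-degree planar networks, the time is nearly quadratic in $|V|$. We also show that the Lipschitz condition cannot be dropped, and we bound the number of harmonics from below.

## II. Models and Problem Settings

In this section, we recall the CFO problem, introduce the more general model that our algorithm solves, and state the hardness results.

**Transportation Graph and Energy Consumption.** The highway network is a directed graph $G=(V,E)$ with charging stations $V_c\subseteq V$. The battery has capacity $B$. Driving segment $e$ in time $t\in[t_e^{lb},t_e^{ub}]$ consumes energy $c_e(t)\in[-B,B]$. The state of charge (SoC) changes by
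$$\beta\mapsto\min\{B,\ \beta-c_e(t)\}.\tag{1}$$

**Charging and Carbon Footprint.** On each visit to a station $v$, the truck may make one stop. It waits for a time in $[t_w^{lb},t_w^{ub}]$, plugs in at some moment $\tau$, and stays plugged in for a time $t_c\ge0$. The charging curve $\Phi_v$ is concave, increases from $0$ to $B$, and is constant afterwards. At full power the SoC changes by
$$\beta\mapsto\Phi_v\big(\Phi_v^{-1}(\beta)+t_c\big).\tag{2}$$
The footprint of the stop is the SoC increment times the carbon intensity $\pi_v(\tau)\ge0$. We absorb the charging efficiency into $\pi_v$.

**Carbon Footprint Optimization Problem.** A plan leaves the origin at time $0$ with a full battery, keeps the SoC non-negative, and reaches the destination by the deadline $T$. Let $\mathrm{OPT}$ be the least footprint of a plan, and let $\mathrm{OPT}_h$ be the least over plans with at most $h$ segments. We add two conventions to the model of [1]: a route may revisit nodes, and a plugged-in truck may draw less than full power.

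A plan *with reserve $\epsilon_\beta$* may let the SoC fall to $-\epsilon_\beta B$, with $\Phi_v$ extended linearly below zero. It thus uses a battery of capacity $(1+\epsilon_\beta)B$.

We take $c_e$, $\Phi_v$ and $\pi_v$ to be continuous and piecewise linear with at most $\ell$ pieces, with $\pi_v$ constant after its last breakpoint. All breakpoint coordinates and other data are integers of absolute value at most $W$, written in binary.

**Resource Networks.** Throughout, $\|\cdot\|$ is the maximum norm. A map $f(x)=(f_1(x_1),\dots,f_k(x_k))$ on $\mathbb R^k$ is *admissible* if every $f_i$ is non-decreasing and 1-Lipschitz.

A *resource network* has $n$ nodes, including an origin $s$ and a destination $d\ne s$. It has $k$ resources with initial level $x_0\in[0,1]^k$, and it has $m$ actions. An action $a$ consists of

- a node $u_a\ne d$ at which it is available;
- a *guard* $G_a$, which is a nonempty closed box in $[0,1]^k$;
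- a cost $c_a\ge0$;
- a finite list of outcomes $o$, each with a probability $p_o>0$, a next node $v_o$ and an admissible map $f_o$.

Taking $a$ at level $x$ costs $c_a$ and leads to node $v_o$ and level $f_o(x)$ with probability $p_o$. All data are rational, and the maps can be evaluated exactly at rational points in polynomial time.

A *policy* chooses actions using the observed outcomes and its own randomness. It may also abort. It is *$\epsilon$-feasible* if it takes an action $a$ only at node $u_a$ and only at levels within distance $\epsilon$ of $G_a$. Let $\mathrm{OPT}(H)$ be the infimum of the expected total cost over all $0$-feasible policies that reach $d$ with probability one and take at most $H$ actions in expectation. If there is no such policy, then $\mathrm{OPT}(H)=\infty$.

This model is suggested by CFO. The update (1) is admissible, and (2) is admissible because $\Phi_v$ is concave. A clock, a driving-hours counter that is reset by a rest, and a self-discharging battery also have admissible updates. A finite Markov state of the grid or the traffic can be made part of the node. Buying a fixed packet of energy is then an action whose cost is its footprint in the current grid state. Discounted operation over an infinite horizon is modeled by sending every action to $d$ with probability $1/H$.

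**Theorem 1.** *Consider CFO with a single station and $t_w^{ub}=0$.*

*(a) If cycles may gain energy, it is PSPACE-hard to decide whether $\mathrm{OPT}\le B$. This holds even if the intensity simply falls linearly from $2$ to $1$.*

*(b) If the intensity may change steeply, then for every integer $M>2$ it is NP-hard to distinguish $\mathrm{OPT}=B$ from the case that every plan with reserve $1/2$ has footprint at least $MB/2$. This holds even on acyclic graphs.*

The proof is in Appendix A. Part (a) shows that long routes make the exact problem harder than was known. Part (b) shows that, under a waiting limit, a battery reserve alone is not enough: we also need slack in time or slowly varying intensities. In particular, the guarantee of [1] should be read with a non-binding waiting limit, since its proof lets an early truck wait out the difference.

## III. A Bi-criteria Algorithm Polylogarithmic in the Horizon

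In this section, we fix $k$ and take a resource network, an integer $H\ge1$, and rationals $\epsilon,\eta\in(0,1)$.

A policy induces a flow on pairs of a node and a level, and there are too many pairs to impose conservation at each. We impose it only on low Fourier harmonics of the level. The result is not a flow. However, convolving it with a smooth bump of width about $\epsilon$ suppresses all other harmonics exponentially. The convolved object is so nearly a flow that we can follow it for exponentially many steps.

The algorithm has two phases. The first solves a linear program, and the second turns its solution into a policy.

**Reduction to Translations.** Convolution commutes with translations, but not with maps such as (1) and (2). The next lemma lets us replace an admissible map $f$ by the translation $f(g)-g$ at a nearby point $g$, with no accumulation of error.

**Lemma 1.** *Let $f$ be admissible and let $x,y,g\in\mathbb R^k$. Put $x'=f(x)$ and $y'=y+f(g)-g$. Then*
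$$\|x'-y'\|\le\max\{\|x-y\|,\ \|g-y\|\}.$$

*Proof.* For each $i$ there is $\alpha\in[0,1]$ with $f_i(x_i)-f_i(g_i)=\alpha(x_i-g_i)$. Hence $x_i'-y_i'=\alpha(x_i-y_i)+(1-\alpha)(g_i-y_i)$. ∎

Let $\sigma=1/\lceil8/\epsilon\rceil$. Divide each side of $G_a$ into $1/\sigma$ equal parts. We call the resulting grid points, including those on the boundary, the *anchors* of $a$. Every point within distance $\sigma$ of $G_a$ is within distance $\sigma$ of an anchor.

**The Smoothing Kernel.** Let $r\ge2$ be the least integer for which
$$q=\frac r\sigma,\qquad \gamma=k(3q)^k3^{-r}\qquad\text{satisfy}\qquad 15\,nH(3q)^k\gamma\le\eta.\tag{3}$$
Since $k$ is fixed, $r=O(\log(nH/(\epsilon\eta)))$.

Let $\kappa$ be the density of the sum of $r$ independent uniform vectors in $[-1/q,1/q]^k$. It is continuous and piecewise polynomial, and it vanishes outside $[-\sigma,\sigma]^k$. Let $\Lambda=\frac1{2q}\mathbb Z^k$. For $y\in\mathbb R^k$, define a measure on $\Lambda$ by
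$$\omega_y(\xi)=(2q)^{-k}\kappa(\xi-y).$$
For $j\in\mathbb Z^k$, put $\chi_j(y)=e^{-\mathrm i\pi j\cdot y}$ and $\hat\kappa(j)=\int\kappa\chi_j$. For a finitely supported signed measure $D$, write
$$\hat D(j)=\sum_yD(y)\chi_j(y),\qquad (D*\kappa)(\xi)=\sum_yD(y)\kappa(\xi-y).$$

**Lemma 2.** *For all $y\in\mathbb R^k$ and all integers $Q\ge1$:*

*(a) $\sum_{\|j\|>q}|\hat\kappa(j)|\le\gamma$.*

*(b) $\sum_{\xi\in\Lambda/Q}(2qQ)^{-k}\kappa(\xi-y)=1$. In particular, $\omega_y$ is a probability measure.*

*(c) $|\hat\omega_y(j)-\hat\kappa(j)\chi_j(y)|\le\gamma$ whenever $\|j\|\le q$.*

The proof is in Appendix B.

**Phase I: The Harmonic Linear Program.** A *move* is a triple $\mu=(a,g,y)$ with the following properties:

- $g$ is an anchor of the action $a$;
- $y\in\Lambda$ and $\|y-g\|\le2\sigma$;
- $y+f_o(g)-g\in[-2\sigma,1+2\sigma]^k$ for every outcome $o$ of $a$ with $v_o\neq d$.

Each move has a variable $z_\mu$. Let $\delta_y$ be the unit mass at $y$. For each node $v\ne d$, define
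$$\mathrm{In}_v=\mathbf 1[v=s]\,\omega_{x_0}+\sum_{\mu=(a,g,y)}z_\mu\sum_{o\text{ of }a:\ v_o=v}p_o\,\delta_{y+f_o(g)-g},$$
$$\mathrm{Out}_v=\sum_{\mu=(a,g,y):\ u_a=v}z_\mu\,\delta_y,\qquad D_v=\mathrm{In}_v-\mathrm{Out}_v.$$
The linear program is
$$
\begin{aligned}
\min_{z\ge0}\quad&\sum_{\mu=(a,g,y)}c_az_\mu\\
\text{s.t.}\quad&\sum_\mu z_\mu\le H,\\
&|\mathrm{Re}\,\hat D_v(j)|\le6H\gamma,\quad|\mathrm{Im}\,\hat D_v(j)|\le6H\gamma\qquad\forall v\ne d,\ \|j\|\le q.
\end{aligned}\tag{4}
$$
In the last line, we replace every coefficient and constant term of $\mathrm{Re}\,\hat D_v(j)$ and $\mathrm{Im}\,\hat D_v(j)$ by a rational number within $\gamma$ of it. This changes each expression by at most $(H+1)\gamma\le2H\gamma$.

**Lemma 3.** *If $\mathrm{OPT}(H)<\infty$, then (4) is feasible and its value is at most $\mathrm{OPT}(H)$. This remains true with $5H\gamma$ in place of $6H\gamma$.*

The proof is in Appendix C. It spreads each step of a feasible policy over $\Lambda$ using the weights $\omega$.

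**Phase II: Recovering a Policy.** Let $z$ be feasible for (4). Choose an integer $Q\ge1$ such that $\Lambda/Q$ contains all the vectors $f_o(g)-g$; the product of their denominators will do. Put $\nu=(2qQ)^{-k}$ and $\lambda=\eta/(2^kn)$. The policy keeps one register $R\in\Lambda/Q$, which it never rounds.

> **Algorithm 1** POLICY$(z)$
> 1. Set $v\leftarrow s$. Draw $R\in\Lambda/Q$ with $\Pr[R=\xi]=\nu\,(\omega_{x_0}*\kappa)(\xi)$.
> 2. While $v\ne d$:
>    1. Choose each move $\mu=(a,g,y)$ with $u_a=v$ with probability $\dfrac{z_\mu\,\kappa(R-y)}{(\mathrm{Out}_v*\kappa)(R)+\lambda}$. With the remaining probability, abort.
>    2. Take action $a$ and observe its outcome $o$.
>    3. Set $v\leftarrow v_o$ and $R\leftarrow R+f_o(g)-g$.

**Lemma 4.** *For every feasible $z$, Algorithm 1 is $\epsilon$-feasible, chooses each move $\mu$ at most $z_\mu$ times in expectation, and aborts with probability at most $\eta$.*

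The proof is in Appendix D.

**Main Algorithm and Performance Analysis.** The main algorithm joins the two phases.

> **Algorithm 2** HARMONIC$(H,\epsilon,\eta)$
> 1. Compute the parameters in (3), list the moves, and solve (4).
> 2. If (4) is infeasible, return NULL.
> 3. Otherwise return POLICY$(z)$ for an optimal solution $z$.

**Theorem 2.** *If Algorithm 2 returns NULL on a resource network, then $\mathrm{OPT}(H)=\infty$. Otherwise the returned policy*

*(a) is $\epsilon$-feasible on every run;*

*(b) has expected cost at most $\mathrm{OPT}(H)$ and takes at most $H$ actions in expectation;*

*(c) reaches $d$ with probability at least $1-\eta$.*

*Proof.* The first claim is Lemma 3, and (a) is part of Lemma 4. By Lemma 4, the expected cost is at most the value of (4), which is at most $\mathrm{OPT}(H)$ by Lemma 3. The expected number of actions is at most $\sum_\mu z_\mu\le H$. So the policy stops almost surely, and it stops at $d$ unless it aborts. ∎

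**Theorem 3.** *For fixed $k$, the program (4) has $O(nq^k)$ rows and $O(mq^k)$ variables, where*
$$q=O\Big(\frac1\epsilon\log\frac{nH}{\epsilon\eta}\Big).$$
*Algorithm 2 is deterministic and runs in time polynomial in the input size, $1/\epsilon$, $\log H$ and $\log(1/\eta)$. Each decision of the returned policy takes expected time polynomial in the same quantities.*

*Proof.* An action has at most $(1/\sigma+1)^k$ anchors. Each anchor has at most $(8r+1)^k$ points of $\Lambda$ within distance $2\sigma$. This gives the number of variables, and each node has $O(q^k)$ rows. The rounded coefficients need $O(r)$ bits, and linear programs can be solved in polynomial time.

The integer $Q$ has polynomially many bits, and the register stays in $[-3\sigma,1+3\sigma]^k$ before arrival at $d$. The spline $\kappa$ can be evaluated exactly in polynomial time. For the initial draw, pick $y$ from $\omega_{x_0}$, and then pick $\xi$ with probability $\nu\kappa(\xi-y)$ by rejection sampling. Since $\kappa\le(q/2)^k$, this takes $O(r^k)$ trials in expectation. ∎

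Neither theorem assumes convexity, or that a higher resource level is better. So they also cover a battery that must not overflow, and more generally any fixed number of bounded counters.

**Corollary 1.** *Fix $k$. Consider a directed graph with edge weights in $\mathbb Z^k$, positive bounds $B_1,\dots,B_k$, and source and target configurations (a node and a counter vector within the bounds), all in binary. In time polynomial in the input size and $1/\epsilon$, one can correctly assert one of the following.*

*(i) No walk leads from the source to the target with every counter $i$ staying in $[0,B_i]$.*

*(ii) Some walk leads from the source to the target node with every counter $i$ staying in $[-\epsilon B_i,(1+\epsilon)B_i]$ and ending within $\epsilon B_i$ of its target value.*

*Proof.* Scale counter $i$ by $1/B_i$. Make each edge a translation with guard $[0,1]^k$, and add a final action whose guard is the target vector. A shortest valid walk repeats no configuration. So take $H$ to be one more than the number of configurations, take $\eta=1/2$, and apply Theorems 2 and 3. ∎

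The exact version of this problem is PSPACE-complete already for $k=1$ [6].

**Discussion on constraint violation.** If a guard must be respected strictly, we can shrink it by $\epsilon$ beforehand. The benchmark is then the optimum of the tightened network. We do not remove the abort probability, but it can be made exponentially small in polynomial time. If an aborted trip can be rescued at cost $M$, rescues add at most $\eta M$ to the expected cost.

## IV. Application and Limits of the Algorithm

### A. Deterministic CFO with a Hard Deadline

Theorem 2 relaxes every resource, including the clock. For deterministic CFO we can keep the deadline exact by making time the cost and carbon a resource.

Fix $\epsilon_F,\epsilon_\beta\in(0,1]$. We assume that a rational time scale $\Delta\in(0,T]$ is given with
$$\pi_v(\tau')\le(1+\epsilon_F/8)\,\pi_v(\tau)\qquad\text{for all }v\in V_c\text{ and }|\tau-\tau'|\le\Delta.\tag{5}$$
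Theorem 1(b) shows that some condition of this kind is needed.

**Theorem 4.** *Assume (5), and let $h$ be an integer with $\mathrm{OPT}_h<\infty$.*

*(a) One can compute a number $F\le(1+\epsilon_F)\mathrm{OPT}_h$ such that some plan with reserve $\epsilon_\beta$ meets the deadline and has footprint at most $F$. The time is polynomial in the input size, $1/\epsilon_F$, $1/\epsilon_\beta$, $T/\Delta$ and $\log h$.*

*(b) Suppose $G$ has bounded degree and comes with a tree decomposition of width $w\ge1$. With probability at least $1-\eta$, one can write out a plan with reserve $\epsilon_\beta$ that meets the deadline and has footprint at most $(1+\epsilon_F)\mathrm{OPT}_h$. The number of arithmetic operations is*
$$(|V|w^2+h)\cdot\mathrm{poly}\big(\ell,\ 1/\epsilon_F,\ 1/\epsilon_\beta,\ T/\Delta,\ \log(|V|hW/\eta)\big).$$

The proof is in Appendix E. The analysis of [1] covers $h\le|V|+|V_c|$, and its running time grows as $|V|^5|V_c|^2$. For such $h$, the bound in (b) is nearly quadratic in $|V|$ on planar networks, where $w=O(\sqrt{|V|})$. It is nearly linear on corridors of bounded treewidth. Theorem 4 allows a binding waiting limit, while [1] does not need (5).

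### B. Limits

The next theorem shows that expanding maps destroy the result. It also shows that the number of harmonics in Theorem 3 has the right order when $n$ and $\eta$ are fixed and $H\ge\epsilon^{-2}$.

**Theorem 5.** *(a) Suppose affine updates of slope $4$ are also allowed. For $k=2$ and $\epsilon=1/5$, it is NEXP-hard to distinguish $\mathrm{OPT}(H)<\infty$ from the case that no $\epsilon$-feasible run reaches $d$.*

*(b) Let $1/\epsilon\ge40$ be an even integer. There is a deterministic resource network with $k=1$ and $n=2$ in which no $\epsilon$-feasible run reaches $d$, and which has the following property. Whenever $H\ge1+e^{30\epsilon q}/\epsilon$, one can put non-negative weights of total at most $H$ on finitely many pairs of an action and a level in its guard, so that inflow and outflow at $s$ agree exactly in all harmonics $|j|\le q$. Here the inflow includes a unit mass at $x_0$.*

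The proof is in Appendix F.

## V. Concluding Remarks

We have shown that the small violation accepted in [1] buys much more than a remedy for NP-hardness. For a fixed number of resources with non-decreasing 1-Lipschitz updates, it lets us match the optimal expected cost over exponentially long random horizons in polynomial time, with an exponentially small abort probability. Our bounds are asymptotic, and we have not tested the algorithm on highway data. We leave open the cases of adversarial outcomes and of updates that couple different resources.

## Appendix

### A. Proof of Theorem 1

Both reductions use fixed integer travel times and share the same ending. From a node $u$, one segment leads to the only station, and a second leads from the station to the destination. Each takes time $1$ and energy $B$. The charging curve is $\Phi(t)=Bt$ on $[0,1]$. The deadline is $T=\tau^*+2$, where the integer $\tau^*$ is chosen below.

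*(a)* By [6], the following problem is PSPACE-complete. We are given $B\ge1$ and a directed graph with integer weights $a_e\in[-B,B]$. We ask for a walk from $s$ to $u$ along which a counter starts at $B$, stays in $[0,B]$, and ends at $B$. (Counter tests and other end values are simulated by adding and subtracting constants.)

Add a zero-weight loop at $s$, and let $N$ be the number of pairs of a node and a counter value. If a valid walk exists, then one exists with exactly $N$ edges. Put $K=2NB+1$. Give edge $e$ the energy consumption $-a_e$ and the travel time $K+a_e$. Let $\tau^*=KN+1$, and let the intensity fall linearly from $2$ at time $0$ to $1$ at time $\tau^*$.

Every plan leaves $u$ for the station with a full battery, arrives empty by time $\tau^*$, and buys $B$. So $\mathrm{OPT}\le B$ if and only if the truck can be at $u$ with a full battery at time exactly $KN$. A valid walk with $N$ edges achieves this.

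Conversely, suppose a route with $N'$ edges and total weight $A$ achieves it, so that $KN'+A=KN$. Every edge takes time at least $K/2$. Hence $N'\le2N$ and $|A|\le2NB<K$. Since $K$ divides $A$, we get $A=0$. The battery starts and ends full, so no energy was lost to overflow in (1). The SoC therefore equals the counter throughout, and the walk is valid.

*(b)* Take a Subset Sum instance with positive integers $a_1,\dots,a_N$ and target $A$. Join the origin to $u$ by $N$ stages. Stage $i$ offers two routes of zero energy, with durations $2$ and $2+a_i$. Put $\tau^*=2N+A+1$. The intensity equals $M$ up to time $\tau^*-1$ and falls to $1$ at time $\tau^*$.

If some subset sums to $A$, then $\mathrm{OPT}=B$. Otherwise, consider any plan with reserve $1/2$. It must buy at least $B/2$, which takes positive time. So it reaches the station at an integer time at most $\tau^*$, and this time is not $\tau^*$. Its footprint is therefore at least $MB/2$. ∎

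### B. Proof of Lemma 2

We have
$$\hat\kappa(j)=\prod_{i=1}^k\Big(\frac{\sin(\pi j_i/q)}{\pi j_i/q}\Big)^r,$$
where a factor equals $1$ if $j_i=0$. In one coordinate, the absolute values with $|j_i|>q$ sum to at most
$$2\int_q^\infty\Big(\frac q{\pi t}\Big)^rdt\le2q\,3^{-r}.$$
The sum over all $j_i$ is thus at most $2q+1+2q/9\le3q$. Summing over the choice of a coordinate with $|j_i|>q$ gives at most $k\cdot2q3^{-r}(3q)^{k-1}\le\gamma$. This proves (a).

The function $\kappa$ is continuous with compact support, and $\hat\kappa$ is absolutely summable. So Poisson summation gives
$$\sum_{\xi\in\Lambda/Q}(2qQ)^{-k}\kappa(\xi-y)\chi_j(\xi-y)=\sum_{l\in4qQ\mathbb Z^k}\hat\kappa(j+l)\chi_l(y).$$
For $j=0$, every term with $l\ne0$ vanishes, because some $l_i$ is a nonzero multiple of $q$. This proves (b).

For $Q=1$ and $\|j\|\le q$, every term with $l\ne0$ has $\|j+l\|>q$. By (a), these terms contribute at most $\gamma$. Multiplying by $\chi_j(y)$ proves (c). ∎

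### C. Proof of Lemma 3

Take any policy in the definition of $\mathrm{OPT}(H)$. Let $N$ be its number of actions, so that $\mathbb EN\le H$. Let $v_t$, $X_t$ and $a_t$ be its node, level and action at step $t$.

We define a process $Y_t$ with $\|X_t-Y_t\|\le\sigma$, starting from $Y_0=x_0$. Since $X_t\in G_{a_t}$, some anchor $g_t$ of $a_t$ satisfies $\|g_t-Y_t\|\le\sigma$; choose one by a fixed rule. After outcome $o$, put $Y_{t+1}=Y_t+f_o(g_t)-g_t$. Lemma 1 preserves the bound. Now set
$$z_{(a,g,y)}=\mathbb E\sum_{t<N}\mathbf 1[a_t=a,\ g_t=g]\;\omega_{Y_t}(y).$$

Every triple of positive weight is a move. Indeed, $\|y-Y_t\|\le\sigma$ on some history of positive probability, so $\|y-g\|\le2\sigma$. After an outcome with $v_o\ne d$ the policy must act again, so $f_o(X_t)\in[0,1]^k$. The point $y+f_o(g)-g$ lies within $2\sigma$ of $f_o(X_t)$.

By Lemma 2(b), $\sum_\mu z_\mu=\mathbb EN\le H$, and the objective equals the expected cost of the policy. For $v\ne d$ and $\|j\|\le q$, the definitions give
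$$\widehat{\mathrm{In}}_v(j)=\mathbf 1[v_0=v]\,\hat\omega_{Y_0}(j)+\mathbb E\sum_{t<N}\mathbf 1[v_{t+1}=v]\,\chi_j(Y_{t+1}-Y_t)\,\hat\omega_{Y_t}(j),$$
$$\widehat{\mathrm{Out}}_v(j)=\mathbb E\sum_{t<N}\mathbf 1[v_t=v]\,\hat\omega_{Y_t}(j).$$
Replace each $\hat\omega_{Y_t}(j)$ by $\hat\kappa(j)\chi_j(Y_t)$. Since $v_N=d\ne v$, both expressions become
$$\hat\kappa(j)\;\mathbb E\sum_{t\le N}\mathbf 1[v_t=v]\,\chi_j(Y_t).$$
By Lemma 2(c), the replacement changes the first by at most $(H+1)\gamma$ and the second by at most $H\gamma$. Hence $|\hat D_v(j)|\le3H\gamma$, and the rounded rows are bounded by $5H\gamma$. Taking the infimum over policies proves the lemma. ∎

### D. Proof of Lemma 4

*Feasibility.* Let $X_t$ be the true level and $R_t$ the register. Initially $\|X_0-R_0\|\le2\sigma$. A move $(a,g,y)$ is chosen only if $\|R_t-y\|\le\sigma$, and then $\|R_t-g\|\le3\sigma$. By Lemma 1 and induction, $\|X_t-R_t\|\le3\sigma$ for all $t$. So $X_t$ is within $6\sigma\le\epsilon$ of the point $g\in G_a$.

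*Approximate conservation.* Undoing the rounding in (4) gives $|\hat D_v(j)|\le8\sqrt2H\gamma\le12H\gamma$ for $\|j\|\le q$. For every $j$, the total masses give $|\hat D_v(j)|\le2H+1\le3H$.

The functions $\mathrm{In}_v*\kappa$ and $\mathrm{Out}_v*\kappa$ are continuous and vanish outside $[-3\sigma,1+3\sigma]^k$. This box lies in the interior of $K=[-\frac12,\frac32)^k$. On $K$, the Fourier coefficients of $D_v*\kappa$ are $2^{-k}\hat D_v(j)\hat\kappa(j)$, and they are absolutely summable. Using $|\hat\kappa|\le1$, Lemma 2(a) and (3), we get
$$|D_v*\kappa|\le2^{-k}\big(12H\gamma(3q)^k+3H\gamma\big)\le\lambda.$$
Thus, at every point,
$$\mathrm{In}_v*\kappa\le\mathrm{Out}_v*\kappa+\lambda.\tag{6}$$

*Expected visits.* For $v\ne d$ and $\xi\in\Lambda/Q$, let $A_t(v,\xi)$ be the expected number of steps $i\le t$ at which the policy is at node $v$ with register $\xi$. We claim that
$$A_t(v,\xi)\le\nu\,(\mathrm{In}_v*\kappa)(\xi).\tag{7}$$
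This holds for $t=0$ by the initial draw. Suppose it holds for $t$. By (6) and the choice rule, the expected number of steps $i\le t$ at which $\mu=(a,g,y)$ is chosen with register $\xi$ is at most
$$\nu z_\mu\kappa(\xi-y).\tag{8}$$
Every visit up to step $t+1$ is either the initial one or the outcome of such a choice. Therefore
$$A_{t+1}(v,\xi)\le\nu\,\mathbf 1[v=s]\,(\omega_{x_0}*\kappa)(\xi)+\nu\sum_{\mu=(a,g,y)}z_\mu\sum_{o:\ v_o=v}p_o\,\kappa\big(\xi-f_o(g)+g-y\big).$$
The right side is $\nu(\mathrm{In}_v*\kappa)(\xi)$, which proves (7).

Let $t\to\infty$ and sum (8) over $\xi$. By Lemma 2(b), the move $\mu$ is chosen at most $z_\mu$ times in expectation.

*Abort probability.* A visit to $(v,\xi)$ ends in an abort with probability $\lambda/((\mathrm{Out}_v*\kappa)(\xi)+\lambda)$. By (6) and (7), the probability of ever aborting at $(v,\xi)$ is at most $\nu\lambda$, and it is zero if $\xi\notin K$. The set $K$ contains $2^k/\nu$ points of $\Lambda/Q$. So the total is at most $n2^k\lambda=\eta$. ∎

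### E. Proof of Theorem 4

For a resource network $\mathcal N$ and $\rho\le1$, let $\mathcal N^\rho$ be the network with every guard widened by $\rho$. A run is $\rho'$-feasible in $\mathcal N^\rho$ exactly when it is $(\rho+\rho')$-feasible in $\mathcal N$. Theorems 2 and 3 apply to $\mathcal N^\rho$ after rescaling $[-1,2]^k$ to the unit box, which divides the slack by $3$.

Put $\epsilon=\epsilon_F/8$ and $\rho=\min\{\epsilon_\beta/12,\ \Delta/(4T),\ \epsilon/2\}$.

*Step 1: the network.* For a carbon budget $\Omega$, we build a deterministic network $\mathcal N_\Omega$ whose updates are translations. It has four resources, each rescaled to $[0,1]$:

- an SoC $y\in[-B,2B]$;
- a clock $\tau\in[0,T]$;
- the carbon emitted so far, in $[0,\Omega]$;
- the number of actions taken so far, in $[0,H_0]$.

Every guard is this box, intersected with any check stated below. If $\Omega=0$, we delete the emitting actions and the carbon resource. The cost of an action is $2^b$ times its clock increment. The integers $b$ and $H_0$ are chosen in Step 2.

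Vectors below list the increments of SoC, clock and carbon. To *slide* along a vector is to pass $b$ stages, where stage $i$ adds either nothing or $2^{-i}$ times the vector. All costs are therefore non-negative integers.

A segment $e$ is replaced by the following gadget.

1. Choose a piece of $c_e$ with endpoints $(t_0,c_0)$ and $(t_1,c_1)$, where $t_0\le t_1$.
2. Add $(-c_0,t_0,0)$ and slide along $(c_0-c_1,\ t_1-t_0,\ 0)$.
3. Slide along $(-B,0,0)$, which models overflow, and check $0\le y\le B$.

An optional stop at $v$ is replaced by the following gadget.

1. Add $(0,t_w^{lb},0)$ and slide along $(0,\ t_w^{ub}-t_w^{lb},\ 0)$.
2. Choose an integer $j\ge0$ and check $|\tau-j\Delta|\le\Delta/2$.
3. Go through the increasing pieces of $\Phi_v$ in order. For the piece from $(t_0,\beta_0)$ to $(t_1,\beta_1)$, either skip it, or slide along $(\beta_1-\beta_0,\ t_1-t_0,\ \pi_v(j\Delta)(\beta_1-\beta_0))$ and check $y\le\beta_1$.
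4. Slide along $(0,T,0)$, which models idle time at the plug.

A final action leads from the truck's destination to a new node $d$.

*Step 2: from plans to runs.* An optimal plan with at most $h$ segments traverses these gadgets with real slide fractions in $[0,1]$. Round each fraction down to one that the $b$ stages can realize, with error at most $2^{-b}$. This increases neither the clock nor the carbon.

There are $O(h\ell)$ slides. So for a suitable $b=O(\log(h\ell W/\rho))$, the rescaled SoC and clock deviate by at most $\rho$ throughout. The run has at most $H_0=O(h\ell b)$ actions and cost at most $2^bT$.

By (5), its carbon $F^*$ is at most $(1+\epsilon)\mathrm{OPT}_h$. Also by (5), each $\pi_v$ is either identically zero or positive, and in the latter case it is at least $1$ by integrality. So $F^*=0$ or $2^{-b}\le F^*\le(h+1)W^2$. We try $\Omega=0$ and a geometric sequence of ratio $1+\epsilon$ covering this range. One of these values, $\Omega^*$, satisfies
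$$F^*\le\Omega^*\le(1+\epsilon)^2\mathrm{OPT}_h.$$
The rounded run is $0$-feasible in $\mathcal N_{\Omega^*}^\rho$.

*Step 3: from runs to plans.* Take a $2\rho$-feasible run of $\mathcal N_\Omega$ that reaches $d$ at cost at most $2^bT$. Its SoC checks fail by at most $\vartheta=6\rho B\le\epsilon_\beta B/2$. Let the truck follow the same route with the same durations, so that it meets the deadline. It buys only the energy needed to keep its true SoC $\beta$ at least $y-\vartheta$.

Driving preserves this inequality, because $y-\vartheta\le B$ at the end of each segment. During a charging slide, $y-\vartheta$ rises at the slope of the piece and stays at most $\beta_1$. By concavity, the true charging rate at such levels is at least this slope. So the truck can keep up, and it buys no more than the run does. After each segment $\beta\ge-2\vartheta\ge-\epsilon_\beta B$.

The clock checks fail by at most $2\rho T\le\Delta/2$, so each plug-in moment is within $\Delta$ of the chosen $j\Delta$. The carbon of the run is at most $(1+2\rho)\Omega$. By (5), the true footprint is at most $(1+\epsilon)^2\Omega$. For $\Omega\le\Omega^*$, this is at most $(1+\epsilon)^4\mathrm{OPT}_h\le(1+\epsilon_F)\mathrm{OPT}_h$.

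*Step 4: proof of (a).* Put $H=2H_0+1$. Because of the fourth resource, every $2\rho$-feasible run has at most $H-1$ actions. For each $\Omega$, solve (4) for $\mathcal N_\Omega^\rho$ with slack $\rho$ and abort probability $\eta_0=1/(2^bT+2)$. Accept $\Omega$ if the value is at most $2^bT$.

By Lemma 3, $\Omega^*$ is accepted. For any accepted $\Omega$, Lemma 4 yields a run that reaches $d$ at cost at most $2^bT/(1-\eta_0)<2^bT+1$. Costs are integers, so Step 3 applies. We return $F=(1+\epsilon)^2\Omega$ for the least accepted $\Omega$.

*Step 5: sampling a run that meets the deadline.* A bound on the expected duration does not by itself make a timely run likely. We therefore try several slack levels.

Let $C=2^bWH$, which bounds the cost of every $2\rho$-feasible run, and let $J=\lfloor\log_{3/2}(C+1)\rfloor+1$. For $0\le i\le J$, let $C_i$ be the least cost of a $0$-feasible run to $d$ in $\mathcal N_{\Omega^*}^{\rho+i\rho/J}$. The numbers $u_i=C_0+1-C_i$ are non-decreasing, with $u_0=1$ and $u_J\le C+1$. So some $i<J$ has $u_{i+1}\le\frac32u_i$, which gives $C_i-C_{i+1}\le u_{i+1}/3$.

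For this $i$, consider (4) for $\mathcal N_{\Omega^*}^{\rho+i\rho/J}$ with slack $\rho/J$ and abort probability $\eta_1=1/(20(C+1))$. Run Algorithm 1 on a feasible solution within $1/20$ of the optimum. Let $X$ be the cost of the run, and let $S$ be the event that it reaches $d$. On $S$ we have $X\ge C_{i+1}$, and
$$\mathbb E\big[(X-C_{i+1})\mathbf 1_S\big]\le C_i+\tfrac1{20}-(1-\eta_1)C_{i+1}\le\tfrac13u_{i+1}+\tfrac1{20}+\eta_1C.$$
If $X>C_0$, then $X-C_{i+1}\ge u_{i+1}\ge1$. By Markov's inequality, the run aborts or has $X>C_0$ with probability at most $\frac13+\frac1{20}+\eta_1(C+1)<\frac12$. Recall that $C_0\le2^bT$.

We try every pair $(\Omega,i)$, each $O(\log(2/\eta))$ times. Among the runs that reach $d$ at cost at most $2^bT$, we keep one with the least $\Omega$. With probability at least $1-\eta$, it has $\Omega\le\Omega^*$, and Step 3 gives the plan.

*Step 6: the running time in (b).* We use Theorem 1.1 of [12]. It concerns a program $\min\{c^\top x:Ax=b',\ l\le x\le u\}$ with $N$ variables, where $A$ has full row rank. It requires a tree decomposition of width $w'$ of the graph that joins two rows when they share a variable. It also requires a solution of $Ax=b'$ that satisfies all bounds with margin $r_0$. With $R_0=\|u-l\|_2$ and $0<\alpha\le1/2$, it finds a feasible point within $\alpha\|c\|_2R_0$ of the optimum in expected time $\tilde O(Nw'^2\log(R_0/(\alpha r_0)))$.

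Write poly for the polynomial factor in (b). Every gadget has size poly, and $q$ is poly. Give each row of (4) its own slack variable, which ensures full row rank, and bound each $z_\mu$ by $H$. Then $N=|V|\cdot\mathrm{poly}$.

To decompose the row graph, first replace each vertex of $G$ in every bag by its arrival and departure copies, and attach one bag per gadget. Then replace each node by its rows, and add the row $\sum_\mu z_\mu\le H$ to all bags. This gives $w'=w\cdot\mathrm{poly}$.

For $\Omega^*$, the solution in Lemma 3 has total weight at most $H-1$ and margin $H\gamma$ in every harmonic row. Adding a sufficiently small multiple of $\gamma/N$ to each $z_\mu$ gives a point with $\log(R_0/r_0)=\mathrm{poly}$. Accuracy $1/20$ needs only $\log(1/\alpha)=\mathrm{poly}$.

We stop every call at twice the resulting expected time bound and discard infeasible outputs. This at most halves the success probability of a trial in Step 5. Finally, each run has at most $H=h\cdot\mathrm{poly}$ decisions, and each decision takes poly operations because $G$ has bounded degree. ∎

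### F. Proof of Theorem 5

*(a)* We use the stack encoding of [13]. The empty stack is $0$. Pushing a bit $i$ is the map $x\mapsto(x+2i+1)/4$, and popping it is $x\mapsto4x-2i-1$. The tests "empty", "top is 0" and "top is 1" are the guards $\{0\}$, $[\frac14,\frac12]$ and $[\frac34,1]$.

These sets are at distance at least $1/4$ from each other, so slack $1/5$ admits no false test. Two resources thus simulate two stacks exactly, and hence a nondeterministic Turing machine. A binary $H$ accommodates exponential running time.

*(b)* Let $x_0=0$, $J_0=[0,\frac12-2\epsilon]$ and $J_1=[\frac12+2\epsilon,1-\epsilon]$. At $s$, two loops add $\epsilon$ and have guards $J_0$ and $J_1$. Two more loops subtract $\epsilon$ and have guards $J_0+\epsilon$ and $J_1+\epsilon$. One action leads to $d$ and has guard $\{1\}$.

The level is always a multiple of $\epsilon$, and at level $1/2$ no increase is $\epsilon$-feasible. So no $\epsilon$-feasible run reaches $d$.

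Give the last action weight $1$. Let $\psi(x)$ be the vector of the values $\cos\pi jx$ and $\sin\pi jx$ for $0\le j\le q$. The required weights exist if
$$\psi(1)-\psi(0)\in(H-1)\cdot\mathrm{conv}\{\pm(\psi(x+\epsilon)-\psi(x)):x\in J_0\cup J_1\}.$$
Let $f$ be any real linear combination of the coordinates of $\psi$. Put $\varphi(x)=f(x+\epsilon)-f(x)$ and $M=\max_{J_0\cup J_1}|\varphi|$. By the separating hyperplane theorem, it suffices to prove $|f(1)-f(0)|\le(H-1)M$.

Fix $x$ in the gap between $J_0$ and $J_1$. The function $(\varphi(x+t)+\varphi(x-t))/2$ is even in $t$. So it equals $P(\sin^2(\pi t/2))$ for a polynomial $P$ of degree at most $q$. For $4\epsilon\le t\le1/3$, both points $x\pm t$ lie in $J_0\cup J_1$. Hence $|P|\le M$ on $[a^2,1/4]$, where $a=\sin2\pi\epsilon$.

Outside an interval, the Chebyshev polynomial $T_q$ grows fastest among all polynomials of degree at most $q$ that are bounded by $1$ on it. Since $\epsilon\le1/40$, this gives
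$$|\varphi(x)|=|P(0)|\le M\,T_q\Big(\frac{1+4a^2}{1-4a^2}\Big)\le M\Big(\frac{1+2a}{1-2a}\Big)^q\le Me^{30\epsilon q}.$$
Therefore
$$|f(1)-f(0)|\le\sum_{i=0}^{1/\epsilon-1}|\varphi(i\epsilon)|\le\frac{Me^{30\epsilon q}}\epsilon\le(H-1)M.\qquad∎$$
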